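\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[paper=a4paper,textwidth=170mm,textheight=255mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Aff}{\mathrm{Aff}(2)}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Registration of sparse images with few features:\\ tight bounds for randomized detectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature-based registration extracts a few geometric features from each image separately, and tests only the transformations that map a feature of one image to a feature of the other. We determine, up to constant factors, how accurate such a method can be when the detector uses a random seed common to all images. We consider normalized non negative images made of $K$ atoms of a parametric dictionary with a mildly regular generating function (Gaussians and boxes qualify), and any closed group of affine transformations that contains the translations. With $N$ features per image, the best factor within which the transformation-invariant distance can be approximated, for each pair with probability $1/2$ and up to an additive error $1/K$, is
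\[
\Theta\Big(1+\sqrt{\log K/\log 2N}\Big).
\]
Hence one feature gives a factor $O(\sqrt{\log K})$, and a large constant factor $C$ takes $K^{\Theta(1/C^2)}$ features. No condition is placed on the positions, scales or overlaps of the atoms. In particular, the robust linear independence and transformation inconsistency conditions of Fawzi and Frossard are not needed. The general detector is not computationally efficient. For Gaussian atoms, the similarity group and any large fixed $C$, we give a polynomial-time detector with $K^{O(1/C^2)}$ features.
\end{abstract}

\section{Introduction}

Two images of an object can rarely be compared before they are aligned, and the best alignment is the solution of a non convex problem. Feature-based methods avoid this problem by examining each image alone. A detector attaches a few coordinate frames to the image, and a pair of images is then registered by mapping a frame of the first to a frame of the second. This is attractive in classification, where each image is compared with many others. It also raises a basic question. The detector has to commit to its frames before it sees the other image: how many must it keep, and how much accuracy is lost?

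Fawzi and Frossard \cite{FF} analyzed this approach for images that are sums of $K$ atoms of a parametric dictionary, with the atoms themselves as features. Their error bound depends on two properties of the dictionary. The first, robust linear independence, ensures that close images have a nearly common atom; they prove it for translates of a box, with a constant exponential in $K$. The second, a small transformation inconsistency, ensures that aligning one atom also aligns the others. Their examples show that it fails as soon as dilations are allowed and atoms can be far apart. This leaves open whether these conditions are limitations of feature-based registration or of one choice of features.

In this paper we answer both questions for detectors that use a common random seed. We construct a detector that is defined on all non negative images, for any closed group of affine transformations, and we bound its repeatability from below at every tolerance (Theorem~\ref{th:rep}). For $K$-sparse images with a regular generating function, $N$ of its frames approximate the transformation-invariant distance within a factor $O(1+\sqrt{\log K/\log 2N})$, up to an additive error $1/K$. If the group contains the translations, no detector does better by more than a constant factor, whatever the generating function (Theorem~\ref{th:main}). The sparsity alone thus determines the difficulty of the problem. The general detector is a mathematical construction and not a fast algorithm. For anisotropic Gaussian atoms and similarities, which is the experimental setting of \cite{FF}, we obtain any large constant factor $C$ with $K^{O(1/C^2)}$ frames in polynomial time (Theorem~\ref{th:fast}).

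Earlier work falls in three classes. Direct methods have access to both images. Some have global guarantees, obtained by global optimization over a sparse model \cite{KF} or by searching a net of transformations whose size depends on the smoothness of the image \cite{KRTA}. The search is repeated for every pair, and our lower bound does not apply to it.

Feature-based methods include SIFT \cite{Lowe}, affine region detectors \cite{Mik}, learned covariant detectors \cite{LV} and geometric hashing \cite{LW}. Their repeatability under perturbations of the image is usually measured experimentally. The same idea appears in invariant learning as frame averaging \cite{Puny}. Dym, Lawrence and Siegel \cite{DLS} show that, for several compact groups acting on point clouds, no single frame can be chosen continuously, and they construct continuous weighted frames of polynomial size. We need a quantitative form of stability, for non compact groups acting on $L^2$.

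Finally, hashing and embedding methods have been studied for shifts. Boyle et al.\ \cite{Boyle} construct shift-covariant hash functions for strings, which are detectors with one frame in our terminology; their concern is the number of symbols that are read. One could also try to replace features by an invariant Euclidean representation, but already the quotient of $\ell^2(\mathbb Z)$ by shifts has no bi-Lipschitz embedding in a Hilbert space \cite{DR}.

Our construction reads the square of an image as a probability density, draws random points from it, and couples these draws across all images \emph{modulo the group}. It relies on several known tools. The coupling is a form of min-wise hashing \cite{Broder}, in its Poisson version \cite{AS,LA}; Li and Anantharam \cite{LA} already use it sequentially across scales. Our test statistic comes from $\rho$-estimation \cite{BB}, and we control it by symmetrization with a quadratic offset, in the spirit of \cite{LRS}. The lower bound adapts the use of hypercontractivity by Bogdanov and Mossel \cite{BM} for common random bits. The fast detector uses the hash functions of Andoni and Indyk \cite{AI}.

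Section~\ref{sec:reg} states the problem and defines the detector. Section~\ref{sec:an} gives the performance bounds, and Section~\ref{sec:impl} the polynomial-time version. The longer proofs are in the appendices.

\section{Registration with covariant frames}\label{sec:reg}

\subsection{Preliminaries}

Let $\Aff$ be the group of invertible affine maps of $\R^2$. It acts unitarily on $L^2(\R^2)$ by
\[
U(\eta)f(x)=|\det\eta|^{-1/2}f(\eta^{-1}x),
\]
where $\det\eta$ is the determinant of the linear part. The transformation group $\T$ is a closed subgroup of $\Aff$, for instance the translations, $SE(2)$, $SIM(2)$ or $\Aff$ itself. We write $\|\cdot\|$ for the $L^2$ norm.

An \emph{image} is a non negative function $f$ with $\|f\|=1$. The normalization does not affect the optimal alignment, since $\|U(\eta)af-bg\|^2=(a-b)^2+ab\|U(\eta)f-g\|^2$ for $a,b>0$. The transformation-invariant distance is
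\[
d(f,g)=\inf_{\eta\in\T}\|U(\eta)f-g\|\le\sqrt2 .
\]
We fix an image $\phi$, the generating function. As in \cite{FF}, an image is \emph{$K$-sparse} if it can be written
\[
p=\sum_{k=1}^K c_k\,U(\xi_k)\phi,\qquad c_k\ge0,\quad \xi_k\in\T .
\]
The parameters $\xi_k$ are neither discretized nor bounded. Since the atoms are non negative, $\sum_k c_k^2\le1$, and so $\sum_k c_k\le\sqrt K$.

The letter $A$ denotes absolute constants, and $A_\phi$, $c_\phi$ denote positive constants that depend only on $\phi$. Their values may change between occurrences. Logarithms are natural. We write $\KL$ for the relative entropy and $\TV$ for the total variation distance.

\subsection{Problem formulation}

\begin{definition}
A \emph{detector with $N$ frames} assigns to each image $f$ transformations $\gamma_1(f),\dots,\gamma_N(f)\in\T$, which are measurable functions of a random seed. The seed is the same for all images. The approximate distance is
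\[
d_a(f,g)=\min_{i,j}\big\|U\big(\gamma_j(g)\gamma_i(f)^{-1}\big)f-g\big\| .
\]
\end{definition}

We call $U(\gamma_i(f)^{-1})f$ a \emph{view} of $f$. By unitarity, $d_a(f,g)$ is the smallest Euclidean distance between a view of $f$ and a view of $g$. It is attained by an explicit transformation, and $d_a\ge d$. The algorithm of \cite{FF} is the case $N=K$, $\gamma_k(p)=\xi_k$.

\begin{definition}
A detector has \emph{ratio $C\ge1$ at sparsity $K$} if, for every pair of $K$-sparse images,
\[
\P\big(d_a(p,q)\le C\,d(p,q)+1/K\big)\ge1/2 .
\]
We denote by $C^*(K,N)$ the infimum of the ratios of all detectors with $N$ frames.
\end{definition}

The images are fixed before the seed is drawn. Using $k$ independent seeds multiplies $N$ by $k$ and reduces the failure probability to $2^{-k}$.

\begin{example}[Atoms as features]\label{ex:atoms}
Let $\phi$ be an anisotropic Gaussian and $\T=SIM(2)$. Take $q=\phi$, and $p$ proportional to $\phi(\cdot-he_1)+\phi(\cdot+he_1)$. Then $d(p,q)=O(h^2)$. A transformation that maps an atom of $p$ to the atom of $q$ moves the center of $p$ by $h$, and leaves an error of order $h$. With $h=K^{-1/2}$, we see that using the atoms as features cannot give a ratio of smaller order than $\sqrt K$.
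\end{example}

\subsection{The detector}\label{sec:det}

We first fix a Borel map $\Gamma$ from non collinear triples of points to $\T$ such that $\Gamma(\eta x)=\eta\Gamma(x)$ for all $\eta\in\T$. For $SIM(2)$, one can take the similarity that maps $0,e_1$ to $x_1,x_2$. In general, identify a triple with the affine map $\beta$ that sends $(0,e_1,e_2)$ to it. Since $\T$ is closed, there is a Borel choice $\sigma(\beta)$ of a representative in each coset $\T\beta$ \cite[Theorem 12.17]{Kechris}, and we set $\Gamma(\beta)=\beta\sigma(\beta)^{-1}$.

Let $X_1,X_2,\dots$ be independent points with density $f^2$, and let $\Gamma=\Gamma(X_1,X_2,X_3)$. The \emph{shape} of the sample is the sequence $Z_i=\Gamma^{-1}X_i$. Its law is unchanged when $f$ is replaced by $U(\eta)f$ with $\eta\in\T$.

We cut the shape into blocks. Put $m_0=0$, and for $j\geq1$ put $m_j=2^{j+1}$ and $B_j=(Z_i)_{m_{j-1}<i\le m_j}$. Let $\lambda_1$ be the law of $B_1$ when the points are standard Gaussian, and let $\lambda_j$ be the Lebesgue measure for $j\ge2$. For every image $f$, the law of $B_1$ is absolutely continuous with respect to $\lambda_1$. For $j\ge2$, the block $B_j$ has a Lebesgue density given the earlier points. So $B_j$ has a conditional density $a_j^f(\,\cdot\mid B_1,\dots,B_{j-1})$ with respect to $\lambda_j$. We fix a jointly measurable version that is a probability density for every history.

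\begin{algorithm}[ht]
\caption{Detection of one frame}\label{alg:det}
\textbf{Input:} an image $f$.\\
\textbf{Seed:} independent Poisson processes $\Pi_j$ of points $(b,t)$, $t>0$, with intensity $\lambda_j(db)\,dt$, and one independent uniform variable.
\begin{enumerate}
\item For $j=1,2,\dots$, find the point $(b,t)\in\Pi_j$ that minimizes $t/a_j^f(b\mid B_1,\dots,B_{j-1})$, and set $B_j=b$. Call the resulting sequence of points $Z^f$.
\item Use the uniform variable to draw $\gamma(f)$ from the conditional law of $\Gamma$ given $Z=Z^f$.
\end{enumerate}
\end{algorithm}

Step 1 of Algorithm~\ref{alg:det} samples each block from its conditional law (Lemma~\ref{lem:poisson}). Therefore
\begin{equation}\label{eq:iid}
\text{the points } X_i^f=\gamma(f)Z_i^f \text{ are independent with density } f^2 .
\end{equation}
For one image, the frame is thus just the frame of three random points. The role of the seed is to correlate these points across images. We obtain $N$ frames by running Algorithm~\ref{alg:det} with $N$ independent seeds. The detector uses neither $K$, nor $\phi$, nor a sparse expansion. It has infinitely many steps, and we return to computation in Section~\ref{sec:impl}.

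\section{Theoretical analysis}\label{sec:an}

We first introduce the measure of image complexity that governs the analysis. We then bound the repeatability of one frame, and deduce the optimal ratio with $N$ frames.

\subsection{Analysis framework}

\begin{definition}
A \emph{step image with $n$ lines} is an image whose value at $x$ depends only on the signs of $n$ affine functions of $x$. The \emph{line complexity} $\mathcal L(f,\epsilon)$ is the least $n\ge3$ such that $\|f-\tilde f\|\le\epsilon$ for some step image $\tilde f$ with $n$ lines. The generating function is \emph{regular} if there is a $b$ such that $\mathcal L(\phi,\epsilon)\le(2/\epsilon)^b$ for all $\epsilon\in(0,1]$.
\end{definition}

The line complexity is finite for every image and every $\epsilon>0$, and it is invariant under $\Aff$. Normalized indicators of polygons and discs are regular. So is every H\"older continuous $\phi$ with $\phi(x)=O(|x|^{-2})$, as one sees by truncating it and sampling it on a grid. A digital image with $n_1\times n_2$ pixels is a step image with $n_1+n_2+2$ lines.

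\begin{proposition}\label{prop:lines}
If $p$ is $K$-sparse and $0<\epsilon\le1$, then $\mathcal L(p,\epsilon)\le K\,\mathcal L\big(\phi,\epsilon/(2\sqrt K)\big)$.
\end{proposition}

\begin{proof}
In the expansion of $p$, replace $\phi$ by a step image within distance $\epsilon/(2\sqrt K)$. The number of lines is multiplied by at most $K$. The error is at most $\epsilon/2$ because $\sum_kc_k\le\sqrt K$, and normalizing at most doubles it.
\end{proof}

This is the only property of sparse images that the analysis of Algorithm~\ref{alg:det} uses.

\subsection{Repeatability of one frame}

\begin{theorem}\label{th:rep}
Let $\T$ be a closed subgroup of $\Aff$, and let $\gamma$ be given by Algorithm~\ref{alg:det}. Let $f,g$ be images and let $D\in(0,1]$ satisfy $d(f,g)\le D/200$. Put
\[
n=\max\{\mathcal L(f,D/100),\,\mathcal L(g,D/100)\}.
\]
For every $H\ge\log(n/D)$, with $t=d(f,g)\sqrt H/D$, we have
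\[
\P\Big(\big\|U\big(\gamma(g)\gamma(f)^{-1}\big)f-g\big\|\le D\Big)\ \ge\ (1-e^{-H})\,e^{-A(t+t^2)} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:rep}. It balances two effects of the number $m$ of points. The two shapes agree on their first $m$ points with probability about $e^{-O(md^2)}$, where $d=d(f,g)$. On the other hand, about $H/D^2$ common points are enough to exclude every alignment whose error exceeds $D$. The first effect plays the role of robust linear independence, since close images share random points even when they share no atom. The second removes the need for a small transformation inconsistency, since the number of essentially different ways to lay $m$ points on an image is polynomial in $m$ and $n$, however far apart its parts are.

When $d(f,g)=0$, we can let $H\to\infty$ and then $D\to0$. The two views are then almost surely equal. Exactly transformed images are therefore registered exactly, with no assumption of sparsity or of linear independence. Note also that Theorem~\ref{th:rep} applies directly to images that are only approximately sparse.

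\subsection{Registration performance with $N$ frames}

\begin{corollary}\label{cor:sparse}
Let $\T$ be a closed subgroup of $\Aff$ and let $\phi$ be regular. Let $p,q$ be $K$-sparse with $d=d(p,q)>0$. With $N$ independent frames from Algorithm~\ref{alg:det}, we have with probability at least $1/2$
\[
d_a(p,q)\le A_\phi\,d\left(1+\sqrt{\frac{\log(2K/d)}{\log 2N}}\right).
\]
It suffices to test the $N$ pairs of frames that come from the same seed.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:lines}, we can choose $H=A_\phi\log(2K/d)$ so that $H\ge\log10$ and $H\ge\log(n/D)$ for all $D\in[d,1]$. Let $D=A'd\,(1+\sqrt{H/\log 2N})$, where $A'\ge200$ is an absolute constant. If $D>1$, then $d_a\le\sqrt2D$ always holds. Otherwise Theorem~\ref{th:rep} applies with $t\le\sqrt{\log 2N}/A'$, and $A(t+t^2)\le\frac12\log 2N$ when $A'$ is large. Each seed then gives an error at most $D$ with probability at least $0.9/\sqrt{2N}$. For $N=1$ this exceeds $1/2$. For $N\ge2$, all seeds fail with probability at most $e^{-0.9}<1/2$.
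\end{proof}

Our main result is that this dependence on $K$ and $N$ is the best possible.

\begin{theorem}\label{th:main}
Let $\T$ be a closed subgroup of $\Aff$ that contains the translations, and let $\phi$ be regular. For all $K\ge2$ and $N\ge1$,
\[
c_\phi\left(1+\sqrt{\frac{\log K}{\log 2N}}\right)\ \le\ C^*(K,N)\ \le\ A_\phi\left(1+\sqrt{\frac{\log K}{\log 2N}}\right).
\]
The lower bound holds for every generating function, regular or not.
\end{theorem}

The upper bound follows from Corollary~\ref{cor:sparse} and the exact case $d=0$. Indeed $\sqrt{\log x}\le x^{1/4}$ for $x\ge1$, so the bound of the corollary is at most $1/K$ when $d\le c_\phi K^{-2}$. For larger $d$ we have $\log(2K/d)\le A_\phi\log K$. The lower bound is proved in Appendix~\ref{app:low}. It uses only integer translates of $\phi$ along a line, and it remains valid if the detector is given the sparse expansion.

Theorem~\ref{th:main} shows that one frame has ratio $\Theta(\sqrt{\log K})$, whereas the $K$ atoms of Example~\ref{ex:atoms} have ratio $\Omega(\sqrt K)$. It also shows that, for any sufficiently large constant $C$, the least number of frames that gives ratio $C$ is $K^{\Theta(1/C^2)}$ as $K\to\infty$. The choice of a regular generating function only affects the constants. The same is true of enlarging the group from the translations to all of $\Aff$.

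\section{A polynomial-time detector}\label{sec:impl}

We now take $\T=SIM(2)$ and identify the plane with $\mathbb C$. We count operations on real numbers, including rounding and elementary functions, and we allow random access to the seed.

\begin{theorem}\label{th:fast}
There is an absolute constant $A$ with the following property. Let $\T=SIM(2)$, let $\phi$ be a centered Gaussian of any anisotropy, and fix $C\ge A$. For all $K\ge1$ and $\tau\in(0,1/2]$, there is a detector that takes a $K$-sparse expansion, returns $O((K/\tau)^{A/C^2})$ frames after an expected number $O((K/\tau)^A)$ of operations, and satisfies
\[
\P\big(d_a(p,q)\le C\,d(p,q)+\tau\big)\ge1/2
\]
for all $K$-sparse $p,q$. The implied constants depend only on $C$ and $\phi$.
\end{theorem}

The detector repeats Algorithm~\ref{alg:fast} with independent seeds, for every power of two $r$ in $[\tau/(2C),1/2]$. The number $n$, the hash function and the number of repetitions are specified in Appendix~\ref{app:fast}, which contains the proof.

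\begin{algorithm}[ht]
\caption{Detection of one similarity frame at scale $r$}\label{alg:fast}
\textbf{Input:} a sparse expansion of $p$.
\begin{enumerate}
\item Draw $m=r^{-2}$ independent points $X_i$ with density $p^2$. Give each a size $S_i=E_i/p(X_i)$, where the $E_i$ are independent standard exponential variables. Find the pair $i<j$ with the largest score $|X_i-X_j|/(S_iS_j)$, and form the candidate frame $z\mapsto X_i+(X_j-X_i)z$.
\item Run step 1 independently $n$ times. Approximate each of the $n$ views within $r$ by a finite Haar expansion.
\item Apply a locality-sensitive hash function to these expansions. Tag each candidate with its hash value and its rank among the candidates that have this value.
\item The seed gives every possible tag an independent uniform priority. Return the candidate whose tag has the smallest priority.
\end{enumerate}
\end{algorithm}

The size $S_i$ estimates the scale of the atoms near $X_i$. Step 1 thus favors two fine details that are far apart, which are the details that constrain a similarity most. The exponent in the running time is large, and we have not tried to reduce it.

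\section{Conclusions}

We have determined the order of the best approximation ratio of feature-based registration with a common seed, for sparse non negative images with a regular generating function. The ratio depends on the sparsity and the number of features only through $\log K/\log 2N$, and not on how the atoms are arranged. Three questions remain open: the exact constant in the exponent of $K^{\Theta(1/C^2)}$, whether the additive error $1/K$ can be removed, and whether the detector can be made efficient for the full affine group. We have not run experiments, and it would be useful to know whether a light version of Algorithm~\ref{alg:fast} is competitive on natural images.

\appendix

\section{Proof of Theorem \ref{th:rep}}\label{app:rep}

\subsection{Agreement of the shapes}

We recall the basic property of Poisson sampling \cite{AS,LA}, with its proof.

\begin{lemma}\label{lem:poisson}
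Let $\Pi$ be a Poisson process with intensity $\lambda(db)\,dt$. For a probability density $a$ with respect to $\lambda$, let $S(a)$ be the first coordinate of the point of $\Pi$ that minimizes $t/a(b)$. Then $S(a)$ has density $a$. For two densities $a,a'$ and a measurable set $E$,
\[
\P\big(S(a)=S(a')\in E\big)\ge\int_E\frac{\min(a,a')}{1+\TV(a,a')}\,d\lambda .
\]
\end{lemma}

\begin{proof}
The ratios $t/a(b)$ form a Poisson process of rate one, so the minimizer is almost surely unique. Suppose $a(b)a'(b)>0$. A point $(b,t)$ is the minimizer for both densities when $\Pi$ has no point in a region of measure $tI(b)$, where
\[
I(b)=\int\max\Big(\frac{a(y)}{a(b)},\frac{a'(y)}{a'(b)}\Big)\lambda(dy)\le\frac{1+\TV(a,a')}{\min(a(b),a'(b))} .
\]
By the Mecke formula, the first coordinate of a common minimizer has sub-probability density $\int_0^\infty e^{-tI(b)}dt=1/I(b)$. This gives the inequality. Taking $a'=a$ gives the law of $S(a)$.
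\end{proof}

\begin{lemma}\label{lem:agree}
Let $d=d(f,g)<1$ and $m=m_J$ with $J\ge1$. Then
\[
\P\big(Z^f_i=Z^g_i\text{ for all }i\le m\big)\ge\exp\big(-2md^2-10d\sqrt m\big).
\]
\end{lemma}

\begin{proof}
Let $d<r<1$. Choose $f'=U(\eta)f$ with $\eta\in\T$ and $\|f'-g\|\le r$. Put $\alpha=\ip{f'}{g}\ge1-r^2/2$, and define an intermediate image by $h^2=f'g/\alpha$. Then
\[
\KL(h^2\|f'^2)+\KL(h^2\|g^2)=\int h^2\log\frac{h^4}{f'^2g^2}=-2\log\alpha\le2r^2 .
\]
Write $a_j$, $a'_j$, $\varrho_j$ for the conditional block densities of $f$, $g$, $h$. Let $\E_h$ be the expectation over the shape of $h$, and put
\[
k_j=\E_h\big[\KL(\varrho_j\|a_j)+\KL(\varrho_j\|a'_j)\big]\ge0 .
\]
The shapes of $f$ and $f'$ have the same law, and the first $j$ blocks are a function of $m_j$ independent points. The chain rule and the data processing inequality give
\begin{equation}\label{eq:chain}
k_1+\dots+k_j\le2m_jr^2\qquad\text{for every }j .
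\end{equation}

Let $P$ be the probability in the statement. We apply Lemma~\ref{lem:poisson} to each block in turn, given a common history, and obtain
\[
P\ge\int\prod_{j\le J}\frac{\min(a_j,a_j')}{1+\TV(a_j,a_j')}\,d\lambda_1\cdots d\lambda_J
\ge\E_h\prod_{j\le J}\frac{\min(a_j,a_j')}{\varrho_j\,(1+\TV(a_j,a_j'))} .
\]
By Jensen's inequality,
\[
-\log P\le\sum_{j\le J}\E_h\Big[\log^+\frac{\varrho_j}{a_j}+\log^+\frac{\varrho_j}{a'_j}+\TV(a_j,a'_j)\Big].
\]
For any two densities,
\[
\int\varrho\log^+\frac\varrho a=\KL(\varrho\|a)+\int\varrho\log^+\frac a\varrho\le\KL(\varrho\|a)+\TV(\varrho,a),
\]
because $\log x\le x-1$. With the triangle inequality for $\TV$, the $j$-th term is at most $k_j+2\E_h[\TV(\varrho_j,a_j)+\TV(\varrho_j,a_j')]$. By Pinsker's inequality and concavity of the square root, this is at most $k_j+2\sqrt{k_j}$. Since the $m_j$ double, \eqref{eq:chain} gives
\[
-\log P\le2mr^2+\frac{2\sqrt{2m}\,r}{1-2^{-1/2}}\le2mr^2+10r\sqrt m .
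\]
We conclude by letting $r$ decrease to $d$.
\end{proof}

\subsection{Rejection of wrong alignments}

For non negative functions $u,v$, put $\psi_{u,v}=(u-v)/(u+v)\in[-1,1]$, with $0/0=0$. We have
\begin{equation}\label{eq:sym}
\psi_{u,v}=-\psi_{v,u},\qquad \psi_{U(\eta)u,U(\eta)v}(\eta x)=\psi_{u,v}(x).
\end{equation}

\begin{lemma}\label{lem:test}
Let $\tilde f,\tilde g$ be step images with at most $n$ lines, and let $f$ be an image with $\|f-\tilde f\|\le\Delta_0/50$. Let $X_1,\dots,X_m$ be independent with density $f^2$, where $m\Delta_0^2\ge2400$. The probability that some $\eta\in\Aff$ satisfies
\[
\|\tilde f-U(\eta)\tilde g\|\ge\Delta_0\qquad\text{and}\qquad\sum_{i\le m}\psi_{\tilde f,U(\eta)\tilde g}(X_i)\le0
\]
is at most $(Amn)^8e^{-m\Delta_0^2/1000}$.
\end{lemma}

\begin{proof}
The events below are projections of Borel sets, so they are measurable.

\emph{One transformation.} Fix $\eta$, and write $u=\tilde f$, $v=U(\eta)\tilde g$, $\psi=\psi_{u,v}$ and $\Delta=\|u-v\|\ge\Delta_0$. Pointwise,
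\[
u^2\psi-\frac{u^2-v^2}{4}=(u-v)^2\,\frac{3u+v}{4(u+v)}\ge\frac{(u-v)^2}{4}.
\]
Since $\|u\|=\|v\|$, we get $\int u^2\psi\ge\Delta^2/4$. Also $\|u\psi\|\le\Delta$, and so $\|f\psi\|\le1.02\Delta$. Hence
\[
\Big|\int(f^2-u^2)\psi\Big|\le\|f-u\|\,(\|f\psi\|+\|u\psi\|)\le\Delta^2/20 .
\]
Thus $\E\psi(X_1)\ge\Delta^2/5$ and $\E\psi(X_1)^2\le2\Delta^2$. The function $Y=\psi-\psi^2/20$ therefore satisfies $\E Y(X_1)\ge\Delta^2/10$ and $\E Y(X_1)^2\le3\Delta^2$.

\emph{A second sample.} Let $X'_1,\dots,X'_m$ be an independent copy of the sample. By Chebyshev's inequality, $\sum_iY(X_i')\ge m\Delta^2/20$ with probability at least $1-1200/(m\Delta^2)\ge1/2$. Put $W(a,b)=b-b^2/20-a$. It follows that the probability in the statement is at most twice the probability that some $\eta$ satisfies
\begin{equation}\label{eq:ghost}
\sum_{i\le m}W\big(\psi(X_i),\psi(X'_i)\big)\ge m\Delta_0^2/20 .
\end{equation}

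\emph{Counting the transformations.} Fix the $2m$ points. At each such point $y$ we have $v(y)=\kappa\,\tilde g(\eta^{-1}y)$, with $\kappa=|\det\eta|^{-1/2}$. The values $\tilde g(\eta^{-1}y)$ are determined by the signs of $2mn$ affine functions of the six coefficients of $\eta^{-1}$. An arrangement of $2mn$ hyperplanes in $\R^6$ has at most $(Amn)^6$ faces, which bounds the number of sign patterns. For a fixed pattern, each $\psi(y)$ is a monotone function of $\kappa$. After rounding down to multiples of $1/m$, the vector $(\psi(y))_y$ therefore takes at most $(4m^2+1)(Amn)^6$ values as $\eta$ ranges over $\Aff$. Rounding changes the sum in \eqref{eq:ghost} by at most $3$.

\emph{Random swaps.} Exchange $X_i$ and $X_i'$ with probability $1/2$, independently for each $i$. This preserves the law of the two samples. For $a,b\in[-1,1]$ and $s=1/50$,
\[
\frac{e^{sW(a,b)}+e^{sW(b,a)}}{2}=e^{-s(a^2+b^2)/40}\cosh\Big(s(b-a)\Big(1-\frac{a+b}{40}\Big)\Big)\le1,
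\]
since $\cosh y\le e^{y^2/2}$ and $1.05^2s\le1/40$. By Markov's inequality, for each rounded vector, the sum is at least $m\Delta_0^2/20-3$ with probability at most $e^{3/50}e^{-m\Delta_0^2/1000}$ over the swaps. A union bound over the rounded vectors completes the proof.
\end{proof}

\subsection{End of the proof}

Let $\tilde f,\tilde g$ be step images with at most $n$ lines, within $D/100$ of $f,g$. Let $B$ be a large absolute constant, and choose $m=m_J$ with $BH/D^2\le m<2BH/D^2$. Write $d=d(f,g)$ and $\hat\eta=\gamma(g)\gamma(f)^{-1}$.

Suppose that the shapes agree on their first $m$ points and that $\|U(\hat\eta)f-g\|>D$. Then $X^g_i=\hat\eta X_i^f$ for $i\le m$, and $\|U(\hat\eta)\tilde f-\tilde g\|\ge D/2$. By \eqref{eq:sym},
\[
\sum_{i\le m}\psi_{\tilde f,U(\hat\eta^{-1})\tilde g}(X_i^f)=-\sum_{i\le m}\psi_{\tilde g,U(\hat\eta)\tilde f}(X_i^g).
\]
One of the two sums is not positive. So the event of Lemma~\ref{lem:test}, with $\Delta_0=D/2$, occurs either for $f$ or, with the roles exchanged, for $g$. By \eqref{eq:iid} the lemma applies to both samples. With Lemma~\ref{lem:agree}, we get
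\begin{equation}\label{eq:final}
\P\big(\|U(\hat\eta)f-g\|\le D\big)\ge e^{-2md^2-10d\sqrt m}-2(Amn)^8e^{-mD^2/4000}.
\end{equation}

We have $H\ge1$ and $mn\le2Be^{3H}$. For $B$ large, the second term of \eqref{eq:final} is therefore at most $e^{-H}e^{-mD^2/8000}$. Since $d\le D/200$, we also have, for $B$ large,
\[
2md^2+10d\sqrt m\le3md^2+25\le mD^2/8000 .
\]
So the second term is at most $e^{-H}$ times the first. Finally $md^2\le2Bt^2$, which proves the theorem. \qed

\section{Proof of the lower bound in Theorem \ref{th:main}}\label{app:low}

Consider a detector with $N$ frames and ratio $C\ge1$. It suffices to prove that $\log K\le A_\phi C^2\log 2N$. We may assume that $C^2\le\log K$ and that $K$ exceeds any given absolute constant.

\subsection{A random pair of images}

For $\beta>0$, let $\Omega(\beta)=\{\zeta\in\Aff:\ip{U(\zeta)\phi}{\phi}\ge\beta\}$. This set is closed and stable under inversion. It is compact, because $\ip{U(\zeta)\phi}{\phi}\to0$ when $\zeta$ leaves every compact set. By density, it is enough to check this for a bounded function supported in a disc. The inner product is then at most a constant times $\prod_{l=1}^2\min(s_l^{1/2},s_l^{-1/2})$, where $s_1,s_2$ are the singular values of $\zeta$. When these stay bounded, it vanishes for large translations.

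Let $R$ be the maximum of $|\zeta(0)|$ over $\Omega(K^{-2})$. Let $O$ be a centered disc, depending only on $\phi$, such that $\zeta O\cap O$ contains the unit disc for all $\zeta\in\Omega(1/4)$. Choose an integer $L$ larger than $4KR$ and than the diameter of $O$. Let $T_i$ be the translation by $x_i=iLe_1$.

Put $\epsilon=1/(30C^2)$ and $M=\lfloor\sqrt K\rfloor$. Let $w_1,\dots,w_{K+M}$ be independent fair bits in $\{0,1\}$, and obtain $w'$ by flipping each of them independently with probability $\epsilon$. Let $u,v$ be independent and uniform in $\{1,\dots,M\}$, and put $s=u-v$. Define
\[
p_0=\sum_{i=1}^Kw_{i+u}U(T_i)\phi,\qquad q_0=\sum_{j=1}^Kw'_{j+v}U(T_j)\phi ,
\]
and let $p,q$ be their normalizations. If a sum is zero, we use $\phi$ instead.

For $\eta\in\Aff$, write $\zeta_{ij}=T_j^{-1}\eta T_i$, and let $\mathcal M(\eta)$ be the set of pairs $(i,j)\in\{1,\dots,K\}^2$ with $\zeta_{ij}\in\Omega(K^{-2})$. The other pairs contribute at most $1$ to
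\[
\ip{U(\eta)p_0}{q_0}=\sum_{i,j}w_{i+u}w'_{j+v}\ip{U(\zeta_{ij})\phi}{\phi}.
\]
If $(i,j)\in\mathcal M(\eta)$, then $|\eta x_i-x_j|\le R$ and $|\eta^{-1}x_j-x_i|\le R$. So $\mathcal M(\eta)$ is a matching. Moreover $|ai+b-j|\le R/L$ on $\mathcal M(\eta)$, where $a,b$ depend only on $\eta$. For any three of its points, the integer $(i_2-i_1)(j_3-j_1)-(i_3-i_1)(j_2-j_1)$ thus has modulus at most $4KR/L<1$, and vanishes. Hence $\mathcal M(\eta)$ either has at most one point, or lies on one of the at most $K^4$ lines that join two points of the grid and are parallel to neither axis. We call the line $j=i+s$ the diagonal.

With probability at least $3/4$, the following three properties hold.
\begin{enumerate}
\item[(i)] $\|p_0\|^2$ and $\|q_0\|^2$ are within $K^{2/3}$ of $K/2$.
\item[(ii)] $\ip{U(T_s)p_0}{q_0}\ge(1-\epsilon)K/2-K^{2/3}$.
\item[(iii)] On each of the above lines other than the diagonal, $\sum w_{i+u}w'_{j+v}\le0.3K$.
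\end{enumerate}
Properties (i) and (ii) follow from Chebyshev's inequality. For (iii), condition on $u,v$. The line meets the diagonal at most once, so the sum has mean at most $K/4+1$. It is a function of at most $2K$ independent pairs $(w_k,w'_k)$, each of which changes it by at most $2$. By the bounded differences inequality, it exceeds $0.3K$ with probability $e^{-\Omega(K)}$, and a union bound applies.

Assume (i)--(iii). Then $d(p,q)^2\le2\epsilon+O(K^{-1/3})\le3\epsilon$, so $Cd(p,q)+1/K\le0.4$. If $\|U(\eta)p-q\|\le0.4$, then $\ip{U(\eta)p}{q}\ge0.92$, and $\ip{U(\eta)p_0}{q_0}\ge0.45K$ by (i). By (iii), $\mathcal M(\eta)$ lies on the diagonal. The diagonal pairs with $\zeta_{ij}\notin\Omega(1/4)$ contribute at most $K/4$. We conclude that, with probability at least $1/4$ over the images and the seed, there are frames $\gamma$ of $p$ and $\delta$ of $q$ such that, for $\eta=\delta\gamma^{-1}$,
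\begin{equation}\label{eq:diag}
\zeta_{ij}\in\Omega(1/4)\quad\text{for at least $K/6$ pairs $(i,j)$ on the diagonal}.
\end{equation}

\subsection{From frames to indices}

Let $E$ be the union of the disjoint discs $T_1O,\dots,T_KO$. Take a new Poisson process of unit intensity on $\R^2\times(0,\infty)$, and read the last coordinate as time. For $\gamma\in\T$, let $\ell(\gamma)$ be the index $i$ such that the first point to fall in $\gamma^{-1}E$ lies in $\gamma^{-1}T_iO$.

Suppose that \eqref{eq:diag} holds. The first point to fall in $\gamma^{-1}E\cup\delta^{-1}E$ is uniform in this set. If it lies in some $\gamma^{-1}T_iO\cap\delta^{-1}T_{i+s}O$ with $1\le i,i+s\le K$, then $u+\ell(\gamma)=v+\ell(\delta)$. We apply $\delta$ to all these sets and use that $|\det\eta|\le A_\phi$. The probability of this event is at least
\[
\frac{\sum_i|\zeta_{i,i+s}O\cap O|}{|\eta E|+|E|}\ge\frac{\pi K/6}{(A_\phi+1)K|O|}.
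\]
Let $\mathcal A$ be the set of integers $u+\ell(\gamma)$ for the frames $\gamma$ of $p$, and let $\mathcal B$ be the set of integers $v+\ell(\delta)$ for the frames $\delta$ of $q$. We have shown that
\begin{equation}\label{eq:meet}
\P(\mathcal A\cap\mathcal B\ne\emptyset)\ge c_\phi .
\end{equation}

\subsection{Hypercontractivity}

Fix the seed and the Poisson process. For an integer $k$, put $a_k(w)=\P(k\in\mathcal A\mid w)$ and $b_k(w')=\P(k\in\mathcal B\mid w')$. Then $\sum_k\E a_k\le N$. The coefficients of $p$ are independent of $u$, and given them, at most $N$ values of $u$ put $k$ in $\mathcal A$. Hence $\E a_k\le N/M$. The same bounds hold for $b_k$.

The two-function hypercontractive inequality \cite[Chapter 10]{OD} states that $\E[a(w)b(w')]\le\|a\|_{1+\rho}\|b\|_{1+\rho}$ for uniform bits with correlation $\rho\in[0,1]$. Here $\rho=1-2\epsilon$, so $1/(1+\rho)\ge(1+\epsilon)/2$. Since $a_k,b_k$ take values in $[0,1]$ and $u,v$ are independent,
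\[
\P(\mathcal A\cap\mathcal B\ne\emptyset)\le\sum_k\E[a_k(w)b_k(w')]\le\sum_k(\E a_k\,\E b_k)^{(1+\epsilon)/2}\le\Big(\frac NM\Big)^{\epsilon}\sum_k\sqrt{\E a_k\,\E b_k}\le N^2M^{-\epsilon}.
\]
We average over the seed and the Poisson process, and compare with \eqref{eq:meet}. This gives $\epsilon\log M\le2\log N+A_\phi$, that is, $\log K\le A_\phi C^2\log 2N$. \qed

\section{Proof of Theorem \ref{th:fast}}\label{app:fast}

\subsection{The candidate views concentrate on a small set}

\begin{lemma}\label{lem:net}
Let $p$ be $K$-sparse and let $r\le1/2$ be a power of two. There is a set of at most $M=A_\phi(K/r)^A$ images such that, with probability at least $63/64$, the view given by step 1 of Algorithm~\ref{alg:fast} is within $23r$ of one of them.
\end{lemma}

\begin{proof}
Write $p=\sum_kf_k$ with $f_k=c_kU(\xi_k)\phi$. Let $a_k$ be the dilation factor of $\xi_k$ and $b_k=\xi_k(0)$. Put $\theta=c_\phi r^2/K$, with $c_\phi$ small. In this proof, implied constants depend only on $\phi$, and not on the choice of $c_\phi$.

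Call $k$ \emph{active} at $x$ if $f_k(x)\ge\theta p(x)$. Some index is always active, and the inactive terms sum to at most $K\theta p(x)$. Call $x$ \emph{good} if $a_kf_k(x)\ge\theta^3$ for every active $k$. A point with density $p^2$ fails to be good with probability at most
\[
\sum_k\theta^{-2}\int_{\{a_kf_k<\theta^3\}}f_k^2\le\theta\sum_k\frac1{a_k}\int f_k=O(K\theta).
\]
Let $x$ be good and let $k$ be active at $x$. Since $c_k\le1$ and $\phi$ is a Gaussian, we have for small $\theta$
\[
\theta^3\le a_kp(x)\le\theta^{-2},\qquad |x-b_k|\le a_k/\theta .
\]
This has three consequences.
\begin{enumerate}
\item[(a)] If $x$ is good and $|y-x|\le\theta^8/p(x)$, then $p(y)\ge(1-2r^2)p(x)$. Indeed, for each active $k$, we have $|y-x|\le\theta^5a_k$ and $f_k$ has Lipschitz constant $O(a_k^{-2})$, so $f_k(y)\ge(1-\theta)f_k(x)$.
\item[(b)] For a fixed $y$, the probability that a point $X$ with density $p^2$ is good and satisfies $|X-y|\le\theta^5/p(X)$ is at most $\sum_k\theta^{-2}\int_{|x-y|\le\theta^2a_k}f_k^2=O(K\theta^2)$.
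\item[(c)] There is a set $\Lambda$ of $O(K\theta^{-26})$ points such that every good $x$ is within $\theta^{10}/p(x)$ of $\Lambda$. For each $k$, take a grid of step $\theta^{12}a_k$ in the disc of radius $2a_k/\theta$ around $b_k$.
\end{enumerate}
Except with probability $O(mK\theta+m^2K\theta^2)\le1/128$, all the $X_i$ are good, all the $E_i$ are at least $\theta$, and $|X_i-X_j|>\theta^5/p(X_i)$ for all $i\ne j$.

Let $(X,S)$ and $(X',S')$ be the selected pair, and $\gamma$ its frame. Let $(Y,T)$ be one more independent point with its size. Let $V$ be the probability, given the first $m$ points and sizes, that it forms a pair of higher score with $(X,S)$ or with $(X',S')$. When it does, the best pair among the $m+1$ points contains the new one. By exchangeability, as in the sampling lemma of \cite{GW}, $\E V\le2/(m+1)\le2r^2$. So $V\le256r^2$ except with probability $1/128$.

Assume all these events. Let $\bar X,\bar X'\in\Lambda$ be given by (c), so that $|\bar X-X|\le\theta^9S$ and $|\bar X'-X'|\le\theta^9S'$. Define
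\[
\zeta(y)=y+(\bar X-X)\frac{y-X'}{X-X'}+(\bar X'-X')\frac{X-y}{X-X'} .
\]
Its complex derivative satisfies $|\zeta'-1|\le2\theta^5\le r^2$. So $\zeta$ is a similarity, and it maps $X,X'$ to $\bar X,\bar X'$. If $(Y,T)$ forms no pair of higher score with the selected points, then $S|Y-X'|$ and $S'|Y-X|$ are both at most $T|X-X'|$. In this case $|\zeta(Y)-Y|\le2\theta^9T$. Except with probability $O(K\theta)\le r^2$, the point $Y$ is also good and $T\le1/(2\theta p(Y))$, so that (a) applies. Hence
\[
\ip{U(\zeta^{-1})p}{p}=|\zeta'|\;\E_Y\frac{p(\zeta(Y))}{p(Y)}\ge(1-r^2)(1-2r^2)(1-257r^2)\ge1-260r^2 .
\]
The views of $p$ in the frames $\gamma$ and $\zeta\gamma$ are therefore within $\sqrt{520}\,r\le23r$. The frame $\zeta\gamma$ is determined by two points of $\Lambda$, which leaves at most $|\Lambda|^2$ possibilities.
\end{proof}

\subsection{The two lists have a large matching}

If $d(p,q)\ge1/2$, the guarantee is trivial. Otherwise, let $r$ be the smallest scale in our list that exceeds $d(p,q)$. Then $r\le\max(2d(p,q),\tau/C)$, so it is enough to find two views within distance $Cr/2$.

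The law of a candidate view is unchanged when the image undergoes a similarity, because all scores are then multiplied by the same number. In comparing these laws for $p$ and $q$, we may thus assume that $\|p-q\|\le r$. A point and its size have joint density $p(x)^3e^{-sp(x)}$. The Hellinger affinity of this density and its analogue for $q$ is
\[
\int pq\,\frac{2\sqrt{pq}}{p+q}=\int pq\sqrt{1-\psi_{p,q}^2}\ge\int pq-\frac14\int(p-q)^2\ge1-\frac34r^2 .
\]
For $m=r^{-2}$ points, the affinity is at least $1/4$. Two densities with affinity $\alpha$ have a minimum whose integral is at least $\alpha^2/2$, by the Cauchy--Schwarz inequality. So the two samples can be coupled to coincide with probability at least $1/32$, and the views are then within $r$.

Let $v_l$, $l\le M$, be the images given by Lemma~\ref{lem:net} for $p$. The coupling shows that there are weights $\omega_l$ with $1/64\le\sum_l\omega_l\le1$ and the following property. For each of the two images, the law of the candidate view dominates a sum of measures, the $l$-th of which has mass $\omega_l$ and is supported within $24r$ of $v_l$.

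For the analysis, we can therefore give each candidate the type $l$ with probability $\omega_l$, in such a way that its view is then within $24r$ of $v_l$. The numbers $n_l,n'_l$ of candidates of type $l$ in the two lists are binomial with mean $n\omega_l$. Whatever their joint law, $\E\min(n_l,n'_l)\ge n\omega_l-\sqrt{n\omega_l}$. For $n\ge2^{14}M$, we obtain
\[
\E\sum_l\min(n_l,n_l')\ge n/64-\sqrt{nM}\ge n/128 .
\]
So the two lists have a matching, of expected size at least $n/128$, in which matched Haar expansions are within $50r$.

\subsection{Hashing and complexity}

We use the following result of Andoni and Indyk \cite{AI}, who obtain the exponent $1/c^2+o(1)$ in place of $2/c^2$. For each $c>1$ there is a $\beta\in(0,1)$ such that, in any dimension and for each $R>0$, some random hash function makes two vectors collide with probability at least $\beta^{2/c^2}$ if they are within $R$, and at most $\beta$ if they are at least $cR$ apart. One evaluation takes $O_c(1)$ inner products with Gaussian vectors and an expected number $O_c(1)$ of other operations.

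Take $R=50r$ and $c=C/200$, which we may assume to be at least $3$. Let $n=\lceil\max(2^{14}M,512/\beta)\rceil$. In step 3, concatenate the least number $k$ of independent hash functions for which $\beta^k\le n^{-4}$. A matched pair then collides with probability at least $\chi=\beta n^{-8/c^2}$, and $\chi\ge\beta/n\ge512/n^2$.

Each list has $n$ distinct tags. The number of common tags is at least the number of matched pairs that collide. Given the tags, step 4 selects the same tag in both lists with probability at least the number of common tags divided by $2n$. Overall, this happens with probability at least $\chi/256$. On the other hand, some pair of expansions from the two lists at distance more than $Cr/4$ collides with probability at most $n^{-2}\le\chi/512$. With probability at least $\chi/512$, the two selected views are therefore within $Cr/4+2r\le Cr/2$.

We run $\lceil512/\chi\rceil$ independent repetitions at each scale, so the failure probability is at most $1/e$. There are $O(\log(C/\tau))$ scales and $n=O((K/\tau)^A)$. The total number of frames is thus $O((K/\tau)^{A/C^2})$.

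It remains to bound the cost. The density $p^2$ is an explicit mixture of $K^2$ Gaussians, so step 1 takes polynomial time. In step 2, it suffices to approximate each atom of a view within $r/\sqrt K$. We sample the atom, in a window around its center, on a dyadic grid whose step is proportional to its scale. This needs a number of squares that is polynomial in $K/r$ and independent of its position and scale. The normalized indicator of a dyadic square has three Haar coefficients at each coarser level, and they decrease geometrically, so $O(\log(K/r))$ levels are enough. The Gaussian vectors and the priorities are read from the seed only where they are needed. Each repetition therefore takes an expected number $O((K/\tau)^A)$ of operations. \qed

\begin{thebibliography}{99}\small

\bibitem{AI} A. Andoni and P. Indyk, \emph{Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions}, FOCS, 2006.

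\bibitem{AS} O. Angel and Y. Spinka, \emph{Pairwise optimal coupling of multiple random variables}, arXiv:1903.00632, 2019.

\bibitem{BB} Y. Baraud and L. Birg\'e, \emph{Rho-estimators revisited: general theory and applications}, Ann. Statist., 46 (2018).

\bibitem{BM} A. Bogdanov and E. Mossel, \emph{On extracting common random bits from correlated sources}, IEEE Trans. Inform. Theory, 57 (2011).

\bibitem{Boyle} E. Boyle, I. Dinur, N. Gilboa, Y. Ishai, N. Keller and O. Klein, \emph{Locality-preserving hashing for shifts with connections to cryptography}, ITCS, 2022.

\bibitem{Broder} A. Broder, \emph{On the resemblance and containment of documents}, Compression and Complexity of Sequences, 1997.

\bibitem{DR} A. Das and C. Rosendal, \emph{A sphere obstruction for the Hilbert shift quotient}, arXiv:2610.31468, 2026.

\bibitem{DLS} N. Dym, H. Lawrence and J. W. Siegel, \emph{Equivariant frames and the impossibility of continuous canonicalization}, ICML, 2024.

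\bibitem{FF} A. Fawzi and P. Frossard, \emph{Image registration with sparse approximations in parametric dictionaries}, SIAM J. Imaging Sci., 6 (2013); arXiv:1301.6646.

\bibitem{GW} B. G\"artner and E. Welzl, \emph{A simple sampling lemma: analysis and applications in geometric optimization}, Discrete Comput. Geom., 25 (2001).

\bibitem{Kechris} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{KF} E. Kokiopoulou and P. Frossard, \emph{Minimum distance between pattern transformation manifolds: algorithm and applications}, IEEE Trans. Pattern Anal. Mach. Intell., 31 (2009).

\bibitem{KRTA} S. Korman, D. Reichman, G. Tsur and S. Avidan, \emph{FasT-Match: fast affine template matching}, CVPR, 2013.

\bibitem{LW} Y. Lamdan and H. J. Wolfson, \emph{Geometric hashing: a general and efficient model-based recognition scheme}, ICCV, 1988.

\bibitem{LV} K. Lenc and A. Vedaldi, \emph{Learning covariant feature detectors}, ECCV Workshops, 2016.

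\bibitem{LA} C. T. Li and V. Anantharam, \emph{Pairwise multi-marginal optimal transport and embedding for earth mover's distance}, arXiv:1908.01388, 2019.

\bibitem{LRS} T. Liang, A. Rakhlin and K. Sridharan, \emph{Learning with square loss: localization through offset Rademacher complexity}, COLT, 2015.

\bibitem{Lowe} D. G. Lowe, \emph{Distinctive image features from scale-invariant keypoints}, Int. J. Comput. Vis., 60 (2004).

\bibitem{Mik} K. Mikolajczyk et al., \emph{A comparison of affine region detectors}, Int. J. Comput. Vis., 65 (2005).

\bibitem{OD} R. O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press, 2014.

\bibitem{Puny} O. Puny et al., \emph{Frame averaging for invariant and equivariant network design}, ICLR, 2022.

\end{thebibliography}

\end{document}
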